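# A 1.531-Approximation for Orienteering in Undirected Graphs of Logarithmic Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

In point-to-point orienteering we look for an $s$-$t$ walk of length at most $B$ that contains as many distinct nodes as possible. The best published ratio in undirected graphs is the $2+\delta$ of Chekuri, Korula and Pál. In directed graphs it is a large constant. We obtain smaller ratios when the aspect ratio (largest distance divided by smallest distance) is moderate, or when subexponential time is allowed. For every fixed $\delta>0$ we give the following.

- A $\frac{2}{2-\ln 2}+\delta$ approximation in undirected graphs of aspect ratio $O(\log n)$, in expected polynomial time. Here $\frac{2}{2-\ln 2}<1.531$.
- An $\frac{e}{e-1}+\delta$ approximation in strongly connected directed graphs of aspect ratio $O(\log n)$, in expected polynomial time. Here $\frac{e}{e-1}<1.582$.
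- An $\frac{e}{e-1}+\delta$ approximation in all graphs, directed or undirected, in time $n^{O(\sqrt{\mathrm{OPT}})}$.

We do not improve the polynomial-time ratios for graphs of unrestricted aspect ratio.

## 1 Introduction

A vehicle with limited range cannot serve every site, so it has to choose its sites and its route together. Orienteering is the basic model of this choice. An instance consists of a graph on $n$ nodes with positive edge lengths, nodes $s$ and $t$, and a budget $B$. A solution is an $s$-$t$ walk of length at most $B$, and its value is the number of distinct nodes on it. We write $\mathrm{OPT}$ for the best value and $d$ for shortest-path distance.

In undirected graphs, Blum *et al.* [5] obtained ratio 4 for walks with a free endpoint, and Bansal *et al.* [4] obtained ratio 3 with both endpoints fixed. Chekuri, Korula and Pál [7] reached $2+\delta$ in time $n^{O(1/\delta^2)}$. They also gave an $O(\log^2\mathrm{OPT})$ approximation in directed graphs, which Zhao and Xiao [22] recently improved to a large constant.

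The problem is APX-hard even when every distance is 1 or 2. In such a metric a missed node can be added to a closed walk at cost at most 4. An approximation scheme for orienteering would therefore give one for TSP with distances 1 and 2, which is impossible unless P = NP [19]. Thus a bound on the aspect ratio still leaves a constant to be determined.

Our first two results use a parameter that can be much smaller than the aspect ratio. Discard every node $v$ with $d(s,v)+d(v,t)>B$, keeping the original distances, and define

$$R=\max_v\max\{d(s,v),d(v,s)\},\qquad h^*=\Big\lceil \frac{R\cdot \mathrm{OPT}}{B}\Big\rceil .$$

So $h^*$ is the radius of the instance, measured in units of the budget available per visited node.

**Theorem 1.1** *For every fixed $\delta>0$, orienteering in undirected graphs has a randomized algorithm that always returns a $\big(\frac{2}{2-\ln 2}+\delta\big)$-approximate solution. Its expected running time is $2^{O(h^*)}$ times a polynomial in the input size.*

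**Theorem 1.2** *For every fixed $\delta>0$, orienteering in directed graphs with $R<\infty$ has a randomized algorithm that always returns an $\big(\frac{e}{e-1}+\delta\big)$-approximate solution. Its expected running time is $2^{O(h^*)}$ times a polynomial in the input size.*

If $\mu$ is the smallest distance between distinct nodes, then $B\ge(\mathrm{OPT}-1)\mu$. Hence $h^*\le 2R/\mu+1$ whenever $\mathrm{OPT}\ge2$. Both algorithms therefore take expected polynomial time when the aspect ratio is $O(\log n)$. This covers all graphs of logarithmic diameter with edge lengths between 1 and a constant. For polylogarithmic aspect ratio they take quasi-polynomial time.

**Theorem 1.3** *For every fixed $\delta>0$, orienteering in arbitrary directed or undirected graphs has a deterministic $\big(\frac{e}{e-1}+\delta\big)$ approximation. Its running time is $n^{O(\sqrt{\mathrm{OPT}})}$ times a polynomial in the input size.*

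These results fall short of a full improvement of [7]. They lower the ratio substantially, but for general instances they do not run in polynomial time.

**Overview of Algorithmic Ideas:** The factor 2 in [7] comes from doubling a tree. We spend most of the budget on walks that are not doubled.

If $R$ is small compared with $B$, an optimal walk can be cut into short closed walks through $s$, each with $O(h^*)$ nodes, at little extra cost. We solve a linear program over such closed walks and sample from its solution. Spending the whole budget in this way collects a $1-1/e$ fraction of the optimum, which gives Theorem 1.2. Theorem 1.3 applies the same idea to paths between guessed nodes.

Sampling has diminishing returns, because later walks pass through nodes that have already been visited. In undirected graphs we stop after spending $B\ln 2$, when about $\mathrm{OPT}/2$ nodes have been collected. We then attach further nodes by a doubled forest whose roots are the sampled nodes. These roots halve the primal-dual bound on the forest, which cancels the doubling. Each remaining unit of budget therefore buys about $\mathrm{OPT}/(2B)$ nodes. The fraction collected is

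$$\frac12+\frac{1-\ln 2}{2}=1-\frac{\ln 2}{2}.$$

The primal-dual bound is Lagrangian, so the forests it produces may be much too short or much too long. We interpolate between a short one and a long one, pruning the first as pieces of the second are added.

**Related Work:** Friggstad and Swamy [13] gave compact linear programs for orienteering. Approximation schemes are known in Euclidean space of fixed dimension [9] and, in quasi-polynomial time, in doubling metrics [20].

Our ingredients have the following sources.

- Cutting a walk into closed walks through a depot is the tour partitioning of Haimovich and Rinnooy Kan [18].
- Rounding a configuration LP to get $1-1/e$ is standard; see Fleischer *et al.* [11]. Coverage with one choice per group was applied to routing by Chekuri and Kumar [8]. Theorems 1.2 and 1.3 are short applications of these methods.
- The stopping point $\ln2$ goes back to Zelikovsky's relative greedy algorithm [21]. Friggstad *et al.* [12] sample tours at this rate for capacitated vehicle routing. Böhm *et al.* [6] sample paths and attach the missed nodes by a doubled forest. In these problems all required nodes must be served, and there is no budget on total length.
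- The growth process is due to Goemans and Williamson [16]. Choosing the roots after the growth, and the resulting inequality (2) below, are due to Archer *et al.* [3]; see also Alimi [1].
- Interpolation between Lagrangian solutions is familiar from $k$-MST [14]. Ours is closest to that of Gholami *et al.* [15], who buy pieces of a tree in an order that controls every prefix.

The contribution of Theorem 1.1 is to combine these tools under a hard budget, when the set of nodes to visit is unknown.

## 2 Preliminaries and Notation

We work in the metric $d$ on the set $V$ of nodes that were not discarded. Write $c(\cdot)$ for the length of a walk or forest, and put $N=|V|-1$. The *count* of a walk or node set is the number of its nodes other than $s$. We assume $\mathrm{OPT}\ge2$. Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer.

**Guessing the optimum:** Let $1/2\le\gamma\le1$. Suppose that a procedure, given $k$, either returns a feasible walk of count at least $\gamma k$ or correctly reports that $k>\mathrm{OPT}-1$. Run it for $k=1,2,\dots$ until its first report, and keep the best walk. This walk has at least $\gamma(\mathrm{OPT}-1)+1\ge\gamma\,\mathrm{OPT}$ nodes. Only values $k\le2\,\mathrm{OPT}$ are tried.

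So fix $k$, and put $h=\lceil kR/B\rceil\le2h^*$ and $q=h/\epsilon$.

**Small targets:** Color-coding [2] solves the following problem deterministically, in time $2^{O(j)}$ times a polynomial. Given arbitrary node and edge weights and two endpoints, possibly equal, find a minimum-weight path between them with exactly $j$ distinct interior nodes.

If $k\le h/\epsilon^5$, we use this to find a shortest $s$-$t$ walk of count at least $k$, and we are done. Otherwise

$$R\le\epsilon^5B\qquad\text{and}\qquad q\le\epsilon^4k. \tag{1}$$

We assume (1) in the proofs of Theorems 1.1 and 1.2.

**From walks to loops:** A *loop* is a closed walk through $s$. The next three lemmas hold in both directed and undirected graphs.

**Lemma 2.1** *The nodes of a walk of length $\ell\ge R/\epsilon$ can be covered by loops of length at most $2R/\epsilon$ each and of total length at most $(1+4\epsilon)\ell$. These loops use only $s$ and nodes of the walk.*

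**Proof:** Group the visits of the walk by the integer part of $\epsilon p/R$, where $p$ is the distance traveled so far. There are at most $1+\epsilon\ell/R\le2\epsilon\ell/R$ groups. Each is a subwalk of length less than $R/\epsilon$, and closing it through $s$ costs at most $2R$. $\square$

Put $L=(1+8\epsilon)B$.

**Lemma 2.2** *In time $2^{O(q)}$ times a polynomial, we can either certify that $k>\mathrm{OPT}-1$, or find polynomially many loops $C$ with weights $x_C\ge0$, and values $y_v\in[0,1]$ for $v\neq s$, such that*

$$\sum_C x_C\,c(C)\le L,\qquad \sum_{C\ni v}x_C\ge y_v\ \ (v\ne s),\qquad \sum_{v\ne s} y_v= k .$$

*Each of these loops has count at most $\epsilon^4k$ and length at most $2\epsilon^4L$.*

**Proof:** Minimize $\sum_C x_C\,c(C)$ subject to the last two constraints, $x\ge0$ and $0\le y\le1$. Here $C$ ranges over the loops of count at most $q$ that repeat no node. Each loop gives a dual constraint $\sum_{v\in C\setminus\{s\}}p_v\le c(C)$, and color-coding separates these constraints. So the ellipsoid method [17] detects infeasibility or finds an optimal solution of polynomial support.

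Suppose $k\le\mathrm{OPT}-1$. Take $k$ distinct nodes other than $s$ on an optimal walk. Divide them, in order of first visit, into $\lceil k/q\rceil\le\epsilon B/R+1$ groups of at most $q$ nodes, and close each group through $s$. This is a feasible solution of cost at most $B+2\epsilon B+2R\le(1+3\epsilon)B$. Hence infeasibility, or any larger optimum, certifies that $k>\mathrm{OPT}-1$.

Otherwise apply Lemma 2.1 to every loop in the support that is longer than $R/\epsilon$. Give each new loop the weight of the old one. The cost becomes at most $(1+4\epsilon)(1+3\epsilon)B\le L$. The bounds on individual loops follow from (1). $\square$

We will choose these loops independently, loop $C$ with some probability $p_C\le x_C$. For a function $X$ of the outcome, let $D_C$ be the difference between its values with and without $C$, the other choices being fixed. The Efron–Stein inequality [10] states that

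$$\operatorname{Var}X\le\sum_Cp_C(1-p_C)\,\mathbb E[D_C^2].$$

**Lemma 2.3** *Suppose that the union of the chosen loops has expected count $M\ge k/2$. With probability at least $1-3\epsilon^2$, its count is at least $(1-2\epsilon)M$ and the total length of the chosen loops exceeds its expectation by at most $\epsilon L$.*

**Proof:** The total length has variance at most $\sum_Cx_C\,c(C)^2\le2\epsilon^4L^2$. By Chebyshev's inequality, the claim on length fails with probability at most $2\epsilon^2$.

For the count, $0\le D_C\le\epsilon^4k$. Moreover, $\sum_Cp_C\,\mathbb E[D_C]$ is the expected number of nodes other than $s$ that lie on exactly one chosen loop, so it is at most $M$. The variance is therefore at most $\epsilon^4kM\le2\epsilon^4M^2$. The claim on count fails with probability at most $\epsilon^2/2$. $\square$

## 3 A 1.531-approximation for Undirected Graphs of Small Radius

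We first describe the forests that attach new nodes to a given set. Section 3.2 shows that these forests are cheap when the set is obtained by sampling. Section 3.3 adjusts their length to the budget.

### 3.1 Structure of the Forests:

Fix a *price* $\lambda>0$ and run the following growth process. Every node starts as a cluster of its own, and every node other than $s$ holds $\lambda$ units of money. A cluster is *active* if it contains $s$ or if its nodes still hold money. Otherwise it is *dead*.

Each active cluster $S$ raises a variable $z_S$, initially zero, at unit rate. If $s\notin S$, its nodes pay for this at a total rate of 4, divided arbitrarily among those that hold money. When an edge $uv$ between two clusters satisfies

$$\sum_{S:\,|S\cap\{u,v\}|=1}z_S=d(u,v),$$

we record the edge and merge the two clusters. Simultaneous mergers are performed one at a time. The process ends when one cluster remains.

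From now on, a *cluster* is any set that was a cluster at some time, and a *dead cluster* is one that was dead at some time. The following facts are immediate.

- The clusters form a laminar family. The recorded edges form a spanning tree $T$, in which every cluster induces a subtree.
- The displayed sum is at most $d(u,v)$ for every edge, with equality on $T$.
- Every dead cluster $D$ satisfies $4\sum_{S\subseteq D}z_S=\lambda|D|$.

For a node set $A$ containing $s$, define

$$Z_\lambda(A)=4\sum_{S:\,S\cap A=\emptyset}z_S .$$

Let $F\subseteq T$ be a forest on a node set $K\supseteq A$, with exactly one node of $A$ in each tree. We call the nodes of $A$ *roots* and direct every edge of $F$ toward its root. We say that $F$ is *regular for $A$* if:

1. no arc leaves a cluster that meets $A$, and at most one arc leaves any other cluster;
2. $V\setminus K$ is a union of dead clusters.

Since clusters induce subtrees, $T$ is regular for $\{s\}$.

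**Proposition 3.1** *If $F$ is regular for $A$ and $v\in K\setminus A$, then deleting a suitable edge of $F$ makes it regular for $A\cup\{v\}$.*

**Proof:** Let $P$ be the path from $v$ to its root, and let $f$ be the edge of $P$ that was recorded last. Say that $f$ merged $S_1$ and $S_2$. The part of $P$ before $f$ lies in one of them, say $S_1$, and the part after $f$ lies in $S_2$. Since the arc $f$ leaves $S_1$, we have $S_1\cap A=\emptyset$. Delete $f$ and reverse the arcs of $P$ before $f$.

Condition 2 is unaffected. For condition 1, consider a cluster $S$.

- If $S\supseteq S_1\cup S_2$, then $S$ contains the old root, and no arc on its boundary changes.
- If $S\cap S_1=\emptyset$, the only possible change is the loss of the entering arc $f$.
- If $v\in S\subseteq S_1$, then $P$ crosses the boundary of $S$ exactly once, by the only arc leaving $S$. That arc is reversed or deleted.
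- If $v\notin S\subseteq S_1$, then $P$ either misses $S$, or enters it once and leaves it once. In the second case the entering arc is reversed, and the leaving arc is reversed or deleted. Exactly one arc leaves $S$ afterwards.

By laminarity there are no other cases. $\square$

To *prune* a regular forest, we repeat the following step while it applies. If a dead cluster $D$ meets $K$, contains no root, and is entered by no arc, we delete the nodes of $D\cap K$. No remaining node loses its path to a root, and the forest stays regular.

**Proposition 3.2** *If $F$ is regular for $A$ and has been pruned, then*

$$2c(F)+\lambda|V\setminus K|\le Z_\lambda(A). \tag{2}$$

**Proof:** The length $c(F)$ is the integral, over time, of the sum of the degrees in $F$ of the currently active clusters. Fix a time. Among the current clusters that meet $K$ and avoid $A$, let $a$ be active and $i$ be dead. By condition 1, exactly $a+i$ arcs join different current clusters. Each of the $i$ dead clusters has a leaving arc and, after pruning, an entering arc. So the active clusters have total degree at most $2(a+i)-2i=2a$. Integrating gives

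$$2c(F)\le4\sum_{S\cap A=\emptyset,\ S\cap K\ne\emptyset}z_S .$$

By condition 2 and laminarity, $V\setminus K$ is a disjoint union of dead clusters. Hence $\lambda|V\setminus K|\le4\sum_{S\cap K=\emptyset}z_S$. Adding the two inequalities proves (2). $\square$

The next lemma shows that the forest can be shortened as nodes become visited by other means. For numbers $\xi_v$, we write $\xi(W)=\sum_{v\in W}\xi_v$.

**Lemma 3.3** *Given $\lambda$ and $A\ni s$, we can find in polynomial time a forest $F_0$ and labels $\xi_v\in[0,\lambda]$ for $v\notin A$, with $\xi(V\setminus A)=Z_\lambda(A)$, that have the following property.*

*$(\star)$ Let $U_1,\dots,U_m$ be disjoint subsets of $V\setminus A$, and put $W_i=A\cup U_1\cup\dots\cup U_i$, with $W_0=A$. We can find in polynomial time forests $F_0\supseteq F_1\supseteq\dots\supseteq F_m$, on node sets $K_i\supseteq A$, such that for $0\le i\le m$ every tree of $F_i$ meets $W_i$ and*

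$$2c(F_i)+\lambda\,|V\setminus(K_i\cup W_i)|\le\xi(V\setminus W_i).$$

**Proof:** Let $\xi_v$ be the money that $v$ paid for clusters disjoint from $A$. Then $\xi_v\le\lambda$ and $\xi(V\setminus A)=Z_\lambda(A)$. A cluster is paid for only by its own nodes, so $Z_\lambda(A')\le\xi(V\setminus A')$ for every $A'\supseteq A$.

Starting from $T$, make every node of $A$ a root by Proposition 3.1, and prune. This gives $F_0$, with root set $A_0=A$. To obtain $F_i$ from $F_{i-1}$, make every node of $U_i\cap K_{i-1}$ a root, and prune again. Call the new root set $A_i$. By (2),

$$2c(F_i)+\lambda|V\setminus K_i|\le\xi(V\setminus A_i).$$

A node of $W_i\setminus A_i$ was already outside the forest when its set was processed, so it is outside $K_i$. Subtract $\lambda|W_i\setminus A_i|$ from the left side, and subtract $\xi(W_i\setminus A_i)$, which is no larger, from the right side. $\square$

The edgeless forest on $A$ also has property $(\star)$, if every node outside $A$ is given the label $\lambda$.

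### 3.2 Sampling the Roots:

Take the loops of Lemma 2.2 and choose each independently with probability $p_C=1-2^{-x_C}\le x_C\ln2$. Let $A$ consist of $s$ and the nodes of the chosen loops. We use the prices

$$\lambda_j=(1+j\epsilon)\frac{2L}{k},\qquad j=0,1,\dots,1/\epsilon,$$

and put $L'=(1+2\epsilon)L$. The growth process at each price does not depend on the sample.

**Lemma 3.4** *With probability at least $3/4$, all of the following hold:*

1. *the chosen loops have total length at most $(\ln2+\epsilon)L$;*
2. *$A$ has count at least $(1/2-\epsilon)k$;*
3. *$Z_{\lambda_j}(A)\le\lambda_j(N-k)+L'$ for every $j$.*

**Proof:** By convexity, $2^{-u}\le1-u/2$ for $u\in[0,1]$. So a node $v\ne s$ belongs to $A$ with probability at least $y_v/2$, and the expected count is at least $k/2$. The expected length is at most $L\ln2$. By Lemma 2.3, the first two statements hold with probability at least $1-3\epsilon^2$.

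Fix $\lambda=\lambda_j$. For a cluster $S$ not containing $s$, let $u_S$ be the smaller of 1 and the total weight of the loops that meet $S$. Then

$$\Pr[S\cap A=\emptyset]\le2^{-u_S}\le(1-u_S)+\frac{u_S}{2}.$$

We bound the two terms separately. Every $v\in S$ has $y_v\le u_S$, and every node pays at most $\lambda$ in total. Hence

$$\sum_{S\not\ni s}4z_S(1-u_S)\le\lambda\sum_{v\ne s}(1-y_v)=\lambda(N-k).$$

A loop that meets a cluster $S\not\ni s$ crosses its boundary at least twice. So every loop $C$ satisfies

$$\sum_{S\not\ni s,\ S\cap C\ne\emptyset}2z_S\le c(C). \tag{3}$$

Multiplying by $x_C$ and summing gives $\sum_{S\not\ni s}2z_Su_S\le L$. Together,

$$\mathbb E[Z_\lambda(A)]\le\lambda(N-k)+L .$$

By (3), adding or removing $C$ changes $Z_\lambda(A)$ by at most $2c(C)$. The variance is thus at most $4\sum_Cx_C\,c(C)^2\le8\epsilon^4L^2$. By Chebyshev's inequality, the third statement fails for this $j$ with probability at most $2\epsilon^2$. The total failure probability is at most $3\epsilon^2+2\epsilon^2(1/\epsilon+1)<1/4$. $\square$

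The three statements can be checked in polynomial time, so we sample until they hold. Since the outcome is checked, it is enough to approximate the probabilities $p_C$ to polynomially many bits.

### 3.3 Meeting the Budget:

We reserve length $R$ for a final trip from $s$ to $t$. After paying for this trip and the chosen loops, we can still spend

$$b=B-R-(\ln2+\epsilon)L,\qquad\text{where}\quad(1-\ln2-10\epsilon)L\le b\le L. \tag{4}$$

An *extension* is a collection of closed walks whose union with $s$ and the chosen loops is connected. Its length is the total length of these closed walks. Its count is the count of their nodes together with $A$.

**Lemma 3.5** *If the statements of Lemma 3.4 hold, we can find in polynomial time an extension of length at most $b$ and count at least*

$$k-\frac{L-b+8\epsilon L}{\lambda_0}=\Big(\frac12+\frac b{2L}-4\epsilon\Big)k. \tag{5}$$

**Proof:** Apply Lemma 3.3 to $A$ at each price $\lambda_j$. Doubling the forest gives an extension, say of length $f_j$ and count $\kappa_j$. Property $(\star)$ with $i=0$, together with the third statement of Lemma 3.4, gives

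$$\lambda_j(\kappa_j-k)\ge f_j-L'. \tag{6}$$

If $f_{1/\epsilon}\le b$, we return that extension. Its count is at least $k-L'/(2\lambda_0)=(3/4-\epsilon/2)k$. This exceeds (5), because $b\le(1-\ln2)L$.

Otherwise let $j$ be the least index with $f_j>b$. We call its forest the *long forest*, and write $K^+$ for its node set, $f^+=f_j$, $\kappa^+=\kappa_j$ and $\lambda^+=\lambda_j$. We also choose a *short forest* $F_0$, with a price $\lambda$ and labels $\xi$.

- If $j\ge1$, these are the forest and labels at price $\lambda=\lambda_{j-1}$.
- If $j=0$, take $\lambda=\lambda_0$ and the edgeless forest on $A$, with all labels equal to $\lambda_0$.

In both cases $(\star)$ holds, $2c(F_0)\le b$, $\lambda\ge\lambda_0$, $1-\epsilon\le\lambda/\lambda^+\le1$, and

$$\xi(V\setminus A)\le\lambda(N-k)+L'. \tag{7}$$

For $j\ge1$, inequality (7) is the third statement of Lemma 3.4. For $j=0$ it follows from the second statement, since $\lambda_0(1/2+\epsilon)k=L'$.

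*Cutting the long forest.* Double each tree of the long forest that has an edge. This gives a closed walk through a node of $A$. Keep it if its length is at most $R/\epsilon$, and otherwise replace it by the loops of Lemma 2.1, dropping any of length zero. Call the resulting closed walks *pieces*. Every piece meets $A$ and has length at most $\epsilon L$. Their total length $\Lambda$ is at most $(1+4\epsilon)f^+$.

Assign every node of $K^+\setminus A$ to one piece containing it. Let piece $i$ have length $\ell_i$ and assigned set $U_i$. Number the pieces $1,\dots,m$ in nonincreasing order of $\xi(U_i)/\ell_i$.

*Interpolating.* Apply $(\star)$ to the short forest and $U_1,\dots,U_m$. Let $E_i$ consist of the first $i$ pieces and the doubled forest $F_i$. Every piece meets $A$ and every tree of $F_i$ meets $W_i$, so $E_i$ is an extension. Its length is

$$g_i=\ell_1+\dots+\ell_i+2c(F_i).$$

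We have $g_0\le b$. Since $F_{i+1}\subseteq F_i$, we also have $g_{i+1}\le g_i+\epsilon L$.

If $g_m\le b$, we return $E_m$. It visits all of $K^+$. By (6) and $f^+>b$, its count is at least $k-(L'-b)/\lambda_0$, which is at least (5).

Otherwise choose $i$ with $g_i\le b<g_{i+1}$, so that $g_i>b-\epsilon L$. We return $E_i$. Let $\kappa$ be its count, and put $\tau=(\ell_1+\dots+\ell_i)/\Lambda\in[0,1]$. The order of the pieces gives $\xi(U_1\cup\dots\cup U_i)\ge\tau\,\xi(K^+\setminus A)$. So $(\star)$ yields

$$
\begin{aligned}
g_i+\lambda(N-\kappa)&\le\tau\Lambda+\xi(V\setminus W_i)\\
&\le(1-\tau)\,\xi(V\setminus A)+\tau\big(\Lambda+\xi(V\setminus K^+)\big).
\end{aligned}\tag{8}
$$

Multiplying (6) by $\lambda/\lambda^+$ gives $\lambda(\kappa^+-k)\ge(1-\epsilon)f^+-L'$. All labels are at most $\lambda$, so

$$
\begin{aligned}
\Lambda+\xi(V\setminus K^+)&\le\Lambda+\lambda(N-\kappa^+)\\
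&\le\lambda(N-k)+L'+\Lambda-(1-\epsilon)f^+\\
&\le\lambda(N-k)+L'+5\epsilon\Lambda .
\end{aligned}
$$

The last step uses $f^+\ge\Lambda/(1+4\epsilon)$. Substitute this bound and (7) into (8). Since $\tau\Lambda\le g_i\le L$, we get

$$g_i+\lambda(N-\kappa)\le\lambda(N-k)+L'+5\epsilon L .$$

Together with $g_i>b-\epsilon L$, this gives $\lambda(k-\kappa)\le L-b+8\epsilon L$. The right side is positive and $\lambda\ge\lambda_0$, so $\kappa$ is at least (5). $\square$

**Proof of Theorem 1.1.** Fix $k$. If $k\le h/\epsilon^5$, use color-coding. Otherwise apply Lemma 2.2. Unless it certifies that $k$ is too large, sample as in Lemma 3.4 and compute the extension of Lemma 3.5.

The chosen loops and the extension form a connected multigraph that contains $s$ and has all degrees even. Traverse it from $s$, and then take a shortest path to $t$. By (4), the total length is at most $B$. By (4) and (5), the count is at least

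$$\Big(1-\frac{\ln2}{2}-9\epsilon\Big)k .$$

For each $k$, the expected time is $2^{O(h^*/\epsilon^5)}$ times a polynomial. The search over $k$ from Section 2, with $\epsilon$ small enough in terms of $\delta$, completes the proof. $\square$

## 4 Orienteering in Directed Graphs

Forests cannot be doubled cheaply in directed graphs, so here we spend the whole budget on sampling. Both proofs use the inequality $1-e^{-u}\ge(1-1/e)u$ for $u\in[0,1]$.

**Proof of Theorem 1.2.** Small $k$ is handled by color-coding, as before. Otherwise take the loops of Lemma 2.2, and choose each independently with probability $1-e^{-(1-10\epsilon)x_C}$. The expected length is at most $(1-10\epsilon)L$. The expected count is at least $(1-1/e)(1-10\epsilon)k$, which is at least $k/2$.

By Lemma 2.3, with probability at least $1-3\epsilon^2$ the total length is at most

$$(1-9\epsilon)L\le(1-\epsilon)B\le B-R,$$

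and the count is at least $(1-1/e)(1-12\epsilon)k$. Repeat until this happens. Then traverse the chosen loops and go to $t$. The search over $k$ finishes the proof. $\square$

If the radius is large, returning to $s$ is too expensive. We can instead guess the nodes at which the optimal walk is cut.

**Proof of Theorem 1.3.** Fix $k\le\mathrm{OPT}-1$ and put $g=\lceil\sqrt k\rceil$. If $g\le1/\epsilon$, use exhaustive search. Otherwise $g^2\le2k$.

There is a feasible path of count at least $k$ with at most $k$ interior nodes. Cut it at nodes $p_0=s,p_1,\dots,p_g=t$ into $g$ segments, each with at most $g$ interior nodes. We guess these nodes. The *excess* of a path is its length minus the distance between its endpoints. The excesses of the segments sum to at most

$$X=B-\sum_{i=1}^g d(p_{i-1},p_i).$$

If $X=0$, set all $b_i=0$. Otherwise round each excess up to a multiple $b_i$ of $\epsilon X/g$, so that $\sum_i b_i\le(1+\epsilon)X$. Then replace the $\lceil\epsilon g\rceil$ segments with the largest $b_i$ by direct trips, and set their $b_i$ to zero. Now $\sum_i b_i\le X$, and at most $2\epsilon g^2\le4\epsilon k$ nodes have been lost. We guess $(b_1,\dots,b_g)$ among the $(1/\epsilon)^{O(g)}$ vectors of nonnegative multiples of $\epsilon X/g$ whose sum is at most $X$.

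Let $\mathcal P_i$ be the set of $p_{i-1}$-$p_i$ paths with at most $g$ interior nodes and excess at most $b_i$. It has $n^{O(g)}$ members. Any choice of one path from each $\mathcal P_i$ gives a feasible walk. Solve the linear program

$$\max\sum_{v\ne s}y_v\quad\text{subject to}\quad\sum_{P\in\mathcal P_i}x_{i,P}=1,\qquad y_v\le\sum_i\sum_{P\in\mathcal P_i:\,v\in P}x_{i,P},\qquad x\ge0,\quad 0\le y\le1 .$$

For the correct guesses its value is at least $(1-4\epsilon)k$. Choose one path from each $\mathcal P_i$ independently according to $x$. Node $v$ is then visited with probability at least $1-e^{-y_v}\ge(1-1/e)y_v$. The method of conditional expectations finds a choice of count at least $(1-1/e)(1-4\epsilon)k$.

If no guess achieves this count, we report that $k$ is too large. For fixed $\epsilon$ there are $n^{O(\sqrt k)}$ guesses, and each leads to a linear program with $n^{O(\sqrt k)}$ variables. The search over $k$ completes the proof. $\square$

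## 5 Open Problems

- Can the ratio of Theorem 1.1 be achieved in polynomial time for every aspect ratio? Our proof needs pieces with few nodes that are cheap to connect to $s$, and these need not exist when the optimal walk has structure at many scales.
- Is there a $3/2$ approximation for logarithmic aspect ratio? One could try to replace the doubling of the forest by a parity correction, as Alimi [1] does for prize-collecting TSP.
- Can the exponent $\sqrt{\mathrm{OPT}}$ in Theorem 1.3 be reduced while keeping the ratio?

## References

[1] M. Alimi. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.

[2] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. of the ACM*, 42(4), 1995.

[3] A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM J. on Computing*, 40(2), 2011.

[4] N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. *Proc. of ACM STOC*, 2004.

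[5] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. on Computing*, 37(2), 2007.

[6] M. Böhm, Z. Friggstad, T. Mömke, and J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. *Proc. of ACM-SIAM SODA*, 2025.

[7] C. Chekuri, N. Korula, and M. Pál. Improved algorithms for orienteering and related problems. *ACM Transactions on Algorithms*, 8(3), 2012.

[8] C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. *Proc. of APPROX-RANDOM*, 2004.

[9] K. Chen and S. Har-Peled. The orienteering problem in the plane revisited. *Proc. of ACM SoCG*, 2006.

[10] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

[11] L. Fleischer, M. Goemans, V. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. *Proc. of ACM-SIAM SODA*, 2006.

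[12] Z. Friggstad, R. Mousavi, M. Rahgoshay, and M. Salavatipour. Improved approximations for capacitated vehicle routing with unsplittable client demands. *Proc. of IPCO*, 2022.

[13] Z. Friggstad and C. Swamy. Compact, provably-good LPs for orienteering and regret-bounded vehicle routing. *Proc. of IPCO*, 2017.

[14] N. Garg. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. *Proc. of ACM STOC*, 2005.

[15] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, and C. Yun. A 1.94281-approximation for $k$-MST. arXiv:2612.22839, 2026.

[16] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. on Computing*, 24, 1995.

[17] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] M. Haimovich and A. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research*, 10(4), 1985.

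[19] C. Papadimitriou and M. Yannakakis. The traveling salesman problem with distances one and two. *Mathematics of Operations Research*, 18(1), 1993.

[20] K. Ren and M. Salavatipour. Approximation schemes for orienteering and deadline TSP in doubling metrics. arXiv:2405.00818, 2024.

[21] A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical Report CS-96-06, University of Virginia, 1996.

[22] J. Zhao and M. Xiao. Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.
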